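# A Topological Method for Classifying Optimal Control Problems with Trigonometric Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which right-invariant problems with quadratic cost have closed-form solutions, in the sense that the normal extremal controls are exponential polynomials in time. Necessary and sufficient conditions are found in two settings. On a compact semisimple group whose Lie algebra is generated by the system, the quadratic part of the Hamiltonian must be a sum of invariant forms on a chain of subalgebras, and the drift must be a symmetry. For fully actuated problems without drift on an arbitrary Lie group, the metric must be built from naturally reductive layers satisfying a trace condition. Both results rest on a theorem proved with the Borsuk–Ulam theorem: a homogeneous quadratic differential equation whose solutions are all trigonometric polynomials is a cascade of linear equations.

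**Key Words.** Right-invariant systems, closed-form solutions, Euler–Lagrange equation, quadratic differential equations, Borsuk–Ulam theorem.

## 1. Introduction

The normal extremals of a right-invariant system with quadratic cost obey a quadratic matrix differential equation. Building on work of Brockett (Ref. 1), Baillieul (Ref. 2) solved this equation by products of matrix exponentials when the Lie algebra has a suitable decomposition. He also gave three-dimensional examples which call for elliptic functions. We ask where the boundary lies: if a problem can be solved by exponentials, must there be a decomposition which explains it?

Much is known in the sufficient direction. D'Atri and Ziller (Ref. 3) and Arvanitoyeorgos and Souris (Ref. 4) studied geodesics which are products of two exponentials. Bogoyavlenskii (Ref. 5) constructed, from chains of subalgebras, Euler equations which reduce to successive linear systems. Souris (Ref. 6) found product formulas for the corresponding Riemannian geodesics, and Jovanović, Šukilović, and Vukmirović (Ref. 7) extended them to the sub-Riemannian case. The classification results known to us in higher dimensions concern narrower properties, such as natural reductivity (Ref. 3) or the geodesic orbit property (Ref. 8). Below, no symmetry or decomposition is assumed, and no bound is placed on the number of exponentials.

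**Optimization Problem.** Let $G$ be a connected matrix Lie group with Lie algebra $\mathfrak g$. Let $A\in\mathfrak g$, and let $h_0\subseteq\mathfrak g$ be a subspace with an inner product $(\cdot,\cdot)$. The system

$$\dot X=(A+U(t))X,\qquad U(t)\in h_0,\qquad X(0)=I, \tag{1}$$

is to be brought to a given point at time $T$ with the least value of $\int_0^T(U,U)\,dt$.

An *exponential polynomial* is a finite sum of terms $t^ke^{\rho t}a$, with $\rho\in\mathbb C$ and $a$ a constant vector. Equivalently, it is a solution of a linear differential equation with constant coefficients. It is a *trigonometric polynomial* if all its terms have the form $e^{i\nu t}a$ with $\nu$ real. The frequencies $\nu$ need not be commensurable.

Section 2 treats quadratic differential equations in general. Section 3 shows that, for an Euler equation, the resulting triangular structure yields a subalgebra. Section 4 gives the classification for compact semisimple $G$, for any cost and any $A$ and $h_0$ which together generate $\mathfrak g$. Section 5 gives it for arbitrary $G$, when $A=0$ and $h_0=\mathfrak g$.

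**Remark 1.1.** Two elementary facts will be used. An exponential polynomial which is bounded on $\mathbb R$ is trigonometric. A scalar trigonometric polynomial $p$ with $|p|\equiv1$ has only one term, since the difference of its extreme frequencies is a frequency of $p\bar p$.

**Remark 1.2.** The results concern normal extremals, which are defined for all real $t$. For normal problems, such as those of Theorem 3.3 in Ref. 2, these include all optimal trajectories. Nothing is asserted about strictly abnormal extremals.

## 2. Quadratic Equations with Trigonometric Solutions

We first show that the exponents of a closed-form solution depend algebraically on the initial state.

**Lemma 2.1.** Let $f$ be a complete polynomial vector field on a real vector space $V$, with flow $\phi_t$, and let $F:V\to\mathbb R^p$ be a nonzero polynomial map. Suppose that $F(\phi_tx)$ is an exponential polynomial in $t$ for all $x$ in a set of positive measure. Then, there is a polynomial

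$$\chi(\tau;x)=\tau^N+c_1(x)\tau^{N-1}+\cdots+c_N(x)$$

for which the following results hold:

(i) the $c_j$ are real polynomials, constant along trajectories;

(ii) $\chi(d/dt;x)$ annihilates $F(\phi_tx)$ for every $x$;

(iii) it is the minimal annihilating polynomial for all $x$ in a nonempty Zariski open set $V_0$.

**Proof.** Let $D$ be differentiation along $f$, and put $F_k=D^kF$. By analyticity, the linear relations among the time derivatives of $F(\phi_tx)$ are the relations among the infinite columns

$$\gamma_j(x)=(F_{j+k}(x))_{k\ge0}.$$

The set $Z_N$ on which $\gamma_0,\dots,\gamma_N$ are dependent is algebraic. The union of the $Z_N$ has positive measure, so $Z_N=V$ for some least $N\ge1$. Put $V_0=V\setminus Z_{N-1}$. On $V_0$, the minimal polynomial has degree $N$, and its coefficients $c_j$ are rational by Cramer's rule. They are constant along trajectories, because a shift of time does not change the minimal polynomial.

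Let $\rho$ be a root of $\chi$ in an algebraic closure of $\mathbb R(V)$. Write

$$\chi=(\tau-\rho)\sum_{j<N}\psi_j\tau^j,\qquad \eta_k=\sum_{j<N}\psi_jF_{j+k}.$$

Then, $\eta_k=\rho^k\eta_0$. Since $\gamma_0,\dots,\gamma_{N-1}$ have a nonzero $N\times N$ minor, $\eta_0$ has a nonzero component $\eta$. All powers of $\rho$ therefore lie in the finitely generated module $\sum_j\eta^{-1}\psi_j\,\mathbb R[V]$. As $\mathbb R[V]$ is Noetherian, $\rho$ is integral over it. The $c_j$ are thus both rational and integral, so they are polynomials. Statement (ii) extends from $V_0$ to $V$ by continuity. ∎

For the rest of this section, $\dim V=n\ge1$, and $f$ is a homogeneous quadratic vector field. We assume that $f$ is *trigonometric*, meaning that every solution of $\dot x=f(x)$ is a trigonometric polynomial. If $J(x)$ is the derivative of $f$ at $x$, then

$$J(x)y=J(y)x,\qquad f(x+y)=f(x)+J(x)y+f(y),\qquad \phi_t(sx)=s\,\phi_{st}(x). \tag{2}$$

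Apply Lemma 2.1 with $F(x)=x$. By (2), $V_0$ is a cone and $c_j$ is homogeneous of degree $j$. The roots of $\chi$ are simple and imaginary on $V_0$, hence imaginary everywhere. Write them as $i\omega_j(x)$, with $\omega_1\le\cdots\le\omega_N$. The map $\omega:V\to\mathbb R^N$ is continuous and semialgebraic, and

$$\omega(\phi_tx)=\omega(-x)=\omega(x),\qquad \omega_{N+1-j}=-\omega_j .$$

The function $q=\sum\omega_j^2=2c_2-c_1^2$ is a nonnegative quadratic form, where $c_2=0$ if $N=1$. Hence,

$$L=\{x:\omega(x)=0\}$$

is a linear subspace. In the language of hyperbolic polynomials (Ref. 9), it is the lineality space.

**Lemma 2.2.** (i) $v\in L$ if and only if $f(v)=0$ and $J(v)$ is nilpotent.

(ii) $J(x)L\subseteq L$ for all $x\in V$.

**Proof.** Let $v\in L$. Its trajectory is a bounded polynomial in $t$, so $f(v)=0$. For $k\ge1$, $F_k$ vanishes at $v$ and has derivative $J(v)^k$ there. Differentiating

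$$F_{N+1}+c_1F_N+\cdots+c_NF_1=0$$

at $v$ gives $J(v)^{N+1}=0$.

Conversely, let $f(v)=0$ with $J(v)$ nilpotent, and suppose that $v\notin L$. Near $v$, factor $\chi=\chi_1\chi_2$ into monic polynomials with

$$\chi_1(\tau;v)=\tau^a,\qquad a<N,\qquad \chi_2(0;v)\ne0.$$

The coefficients of the factors are analytic functions of the $c_j$, so $D$ annihilates them. The germ $g=\chi_1(D)F$ therefore satisfies $\chi_2(D)g=0$.

If $g\neq0$, let $g_m$ be its lowest nonzero Taylor term in $y=x-v$. Then, $\chi_2(D_0;v)g_m=0$, where $D_0$ is differentiation along the linear field $J(v)y$. But $D_0$ is nilpotent on forms of degree $m$, so $\chi_2(D_0;v)$ is invertible. Hence, $g=0$, and $\chi_1$ annihilates every trajectory starting near $v$. This contradicts the density of $V_0$ and proves (i).

Let $b$ be the bilinear form of $q$. Since $q$ is conserved, $b(x,f(x))\equiv0$. Replacing $x$ by $x+v$, with $v\in L$, gives $b(x,J(v)x)\equiv0$. Thus, $J(v)$ preserves $L$ and induces a skew-symmetric operator on $V/L$. This operator is also nilpotent, so it is zero. Hence, $J(x)v=J(v)x\in L$. ∎

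The next theorem is the main step of the paper. Its proof uses time reversal in a way suggested by Milnor's theorem on dihedral actions on spheres (Ref. 10). It also uses local torus actions of varying rank, a device borrowed from Cheeger and Gromov (Ref. 11).

We need the following result of Brumfiel (Ref. 12; see also Chapter 10 of Ref. 13). If an equivalence relation on a compact semialgebraic set $S$ has a closed semialgebraic graph, then its classes are the fibers of a continuous semialgebraic map $\pi:S\to\mathbb R^d$.

**Theorem 2.1.** For every trigonometric homogeneous quadratic vector field on $V\ne0$, we have $L\ne0$.

**Proof.** Suppose that $L=0$. Then, $S=\{q=1\}$ is a sphere of dimension $n-1$. We shall construct an odd continuous map $S\to\mathbb R^{n-1}\setminus\{0\}$, contrary to the Borsuk–Ulam theorem.

*Step 1. Integer frequencies.* Call a subspace of $\mathbb R^N$ *rational* if it is defined by equations with integer coefficients. The set $V_0$ has finitely many components $\Gamma$, and $\omega$ is analytic on each. Let $E_\Gamma$ be the smallest rational subspace containing $\omega(\Gamma)$. Call $x\in\Gamma$ *generic* if every integer relation satisfied by $\omega(x)$ holds on all of $E_\Gamma$. The other points of $\Gamma$ lie in countably many proper analytic subsets, so generic points are dense in $V$.

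Let $\mathcal E$ be the finite family consisting of the $E_\Gamma$ and the hyperplanes

$$\nu_j=\nu_l\quad(j\ne l),\qquad\qquad \nu_j+\nu_{N+1-j}=0.$$

For $\nu\in\omega(S)$, the members of $\mathcal E$ containing $\nu$ intersect in a nonzero rational subspace. Choose a nonzero integer vector in it, and an open ball about $\nu$ which meets no other member of $\mathcal E$.

By compactness, we obtain finitely many nonzero vectors $\kappa^\alpha\in\mathbb Z^N$, open balls $O_\alpha$, and closed balls $K_\alpha\subset O_\alpha$ covering $\omega(S)$, such that

$$E\in\mathcal E,\quad E\cap O_\alpha\ne\emptyset\quad\Longrightarrow\quad\kappa^\alpha\in E. \tag{3}$$

*Step 2. Local circle actions.* Write

$$\phi_tx=\sum_\nu e^{i\nu t}a_\nu(x),$$

where $\nu$ now runs over the distinct values of the $\omega_j(x)$. If $\omega(x)\in O_\alpha$, put $\kappa(\nu)=\kappa_j^\alpha$ for any $j$ with $\omega_j(x)=\nu$. By (3), this is well defined, and $\kappa(-\nu)=-\kappa(\nu)$. Define the real vector

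$$R^\alpha_\theta x=\sum_\nu e^{i\kappa(\nu)\theta}a_\nu(x).$$

We claim that this is continuous and semialgebraic in $(x,e^{i\theta})$. For each value $l$ taken by the $\kappa_j^\alpha$, let $\chi^{(l)}$ be the product of the factors $\tau-i\omega_j(x)$ with $\kappa_j^\alpha=l$. These polynomials have fixed degrees and are pairwise coprime throughout $\omega^{-1}(O_\alpha)$. Let $p_l$ be the polynomial of degree less than $N$ which is $1$ modulo $\chi^{(l)}$ and $0$ modulo the others. Its coefficients are continuous and semialgebraic in $x$, and

$$\sum_{\kappa(\nu)=l}a_\nu(x)=p_l(d/dt)\,\phi_tx\,\big|_{t=0}.$$

The right-hand side is a combination of $F_0(x),\dots,F_{N-1}(x)$, which proves the claim.

Let $x\in\Gamma$ be generic, with $\omega(x)\in O_\alpha$. By (3), $\kappa^\alpha$ satisfies every integer relation of $\omega(x)$. Kronecker's theorem gives times $t_m$ with $t_m\omega(x)\to\theta\kappa^\alpha$ modulo $2\pi$. Thus, $\phi_{t_m}x\to R_\theta^\alpha x$, and it follows that

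$$\omega(R^\alpha_\theta x)=\omega(x),\qquad \phi_tR^\alpha_\theta x=R^\alpha_\theta\phi_tx .$$

By continuity, both identities hold on all of $\omega^{-1}(O_\alpha)$. Since $a_\nu(\phi_tx)=e^{i\nu t}a_\nu(x)$, the second says that

$$a_\nu(R^\alpha_\theta x)=e^{i\kappa(\nu)\theta}a_\nu(x). \tag{4}$$

Hence, the $R^\alpha$ are circle actions, and they commute wherever they are jointly defined. By (2), $a_\nu(-x)=-a_{-\nu}(x)$, so that

$$R^\alpha_\theta(-x)=-R^\alpha_{-\theta}x. \tag{5}$$

*Step 3. The quotient.* For $x\in S$, let $[x]$ be the orbit of $x$ under the torus generated by those $R^\alpha$ for which $\omega(x)\in K_\alpha$. Since $\omega$ is constant on $[x]$, these orbits partition $S$. For each set $\mathcal I$ of indices, the corresponding torus acts on the compact set

$$S\cap\bigcap_{\alpha\in\mathcal I}\omega^{-1}(K_\alpha).$$

The graph of our equivalence relation is the union of the orbit relations of these finitely many actions. It is therefore compact and semialgebraic. Let $\pi:S\to\mathbb R^d$ be given by Brumfiel's theorem.

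If $x\in S\cap V_0$, all $N$ coefficients $a_\nu(x)$ are nonzero, and (4) shows that $[x]$ is infinite. The points of $\pi(S)$ with infinite fibers form a set of dimension at most $n-2$, by the fiber dimension formula. The set $S\setminus V_0$ also has dimension at most $n-2$. Hence,

$$\dim\pi(S)\le n-2.$$

By (5), $[-x]=-[x]$. Moreover, $[-x]\ne[x]$. For, if $-x=R_\theta x$, where $\theta$ is now a vector of angles, then $y=R_{\theta/2}x$ satisfies

$$-y=R_{-\theta/2}(-x)=R_{\theta/2}x=y,$$

which is impossible on $S$.

It follows that $\Phi(x)=\pi(x)-\pi(-x)$ is odd, continuous, nowhere zero, and constant on classes. Its image has dimension at most $n-2$, so the cone $\mathbb R\,\Phi(S)$ has dimension at most $n-1$. If $d>n-1$, project along a line not contained in this cone. Repeating this, we arrive at an odd continuous map $S\to\mathbb R^{n-1}\setminus\{0\}$, and the theorem is proved. ∎

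**Corollary 2.1.** In suitable linear coordinates $x=(x_1,\dots,x_r)$, with vector blocks $x_j$, a trigonometric homogeneous quadratic equation has the form

$$\dot x_1=0,\qquad \dot x_j=f_j(x_1,\dots,x_{j-1})+B_j(x_1,\dots,x_{j-1})\,x_j,$$

with $f_j$ quadratic and $B_j$ linear.

**Proof.** For $v\in L$, we have $f(x+v)=f(x)+J(x)v$, with $J(x)v\in L$. Thus, $f$ induces a trigonometric field on $V/L$. Take $L$ as the last block, and use induction on the dimension. ∎

## 3. The Subalgebra Determined by the Frequencies

Let $\mathfrak g\neq0$ be a real Lie algebra with an inner product $(\cdot,\cdot)$, not necessarily invariant. A symmetric operator $P$ defines an *Euler field* $f$ by

$$(f(x),y)=-(x,[Px,y]). \tag{6}$$

**Theorem 3.1.** Suppose that the field (6) is trigonometric and that $(f(x),x)\equiv0$. Then, $\mathfrak k=L^\perp$ is a proper subalgebra of $\mathfrak g$, and $f(\mathfrak k)\subseteq\mathfrak k$.

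**Proof.** By Theorem 2.1, $\mathfrak k\ne\mathfrak g$. Let $w\in\mathfrak k$ and $v\in L$. The terms linear in $v$ in $(f(w+v),w+v)=0$, together with Lemma 2.2, give $f(w)\in\mathfrak k$. Hence, $J(w)$ preserves both $\mathfrak k$ and $L$; call its blocks $J_{\mathfrak k}(w)$ and $J_L(w)$. The operator $J(v)$ annihilates $L$ and has range in $L$, so its adjoint $J(v)^*$ annihilates $\mathfrak k$.

Define $\Lambda(x)$ by $(\Lambda(x)a,b)=(x,[a,b])$. Then,

$$J(x)=-(\operatorname{ad}Px)^*-\Lambda(x)P,$$

and the Jacobi identity gives

$$J(x)\Lambda(x)+\Lambda(x)J(x)^*=\Lambda(f(x)). \tag{7}$$

Let $\Pi_v:\mathfrak k\to\mathfrak k$ be the compression of $\Lambda(v)$. We must show that every $\Pi_v$ is zero, for this means that $[\mathfrak k,\mathfrak k]\perp L$.

Put $x=w+v$ in (7). Apply the terms quadratic in $v$ to $\ell\in\mathfrak k$, and compress the terms bilinear in $(w,v)$ to $\mathfrak k$. We obtain

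$$J_L(\Pi_v\ell)\,v=0, \tag{8}$$

$$J_{\mathfrak k}(w)\Pi_v+\Pi_vJ_{\mathfrak k}(w)^*=\Pi_{J_L(w)v}. \tag{9}$$

Let $W\subseteq\mathfrak k$ be the sum of the ranges of the $\Pi_v$, and suppose that $W\ne0$. By (9), $J_{\mathfrak k}(w)W\subseteq W$. In particular, $f$ restricts to a trigonometric field on $W$. Theorem 2.1 and Lemma 2.2 provide a nonzero $y\in W$ with $f(y)=0$ and $J(y)|_W$ nilpotent. Since

$$J_{\mathfrak k}(y)w=J_{\mathfrak k}(w)y\in W,$$

the whole block $J_{\mathfrak k}(y)$ is nilpotent.

Iterating (9), we find $m$ such that $v'=J_L(y)^mv$ satisfies $\Pi_{v'}=0$ for every $v\in L$. Polarization of (8) then gives

$$J_L(\Pi_u\ell)v'=-J_L(\Pi_{v'}\ell)u=0,\qquad u\in L,\ \ell\in\mathfrak k.$$

As $y\in W$, this implies that $J_L(y)v'=0$. Thus, $J(y)$ is nilpotent on $\mathfrak g$, and $y\in L$ by Lemma 2.2. This contradicts $0\ne y\in\mathfrak k$. ∎

## 4. Problems on Compact Semisimple Groups

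In this section, $\mathfrak g$ is compact and semisimple, with an invariant inner product $\langle\cdot,\cdot\rangle$. Write the running cost as $\langle U,\tilde QU\rangle$, with $\tilde Q$ symmetric on $h_0$. Let $P$ equal $\tilde Q^{-1}$ on $h_0$ and zero on $h_0^\perp$. The normal extremals are given by the Euler–Lagrange equation (Ref. 2, Theorem 3.4)

$$\dot M=[A+PM,M],\qquad U=PM. \tag{10}$$

Its solutions are bounded, since $\langle M,M\rangle$ is conserved.

**Definition 4.1.** An operator $P$ is a *chain operator* if there are subalgebras $\mathfrak g\supseteq\mathfrak g_0\supseteq\cdots\supseteq\mathfrak g_r$ and a decomposition

$$P=P_0+\cdots+P_r,$$

where $P_j$ is symmetric, has range in $\mathfrak g_j$, and commutes with $\operatorname{ad}\mathfrak g_j$.

Thus, $P_j$ is a scalar on each simple ideal of $\mathfrak g_j$ and an arbitrary symmetric operator on its center. For symmetric $P_0,\dots,P_r$, such subalgebras exist exactly when

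$$[P_j,\operatorname{ad}(P_lM)]=0\qquad\text{for all }M\in\mathfrak g\text{ and }l\ge j. \tag{11}$$

Indeed, one may take $\mathfrak g_j$ to be generated by the ranges of $P_j,\dots,P_r$.

The first lemma is a variant of Kostant's construction of invariant forms (Ref. 14).

**Lemma 4.1.** Let $\mathfrak k$ be a subalgebra, let $L=\mathfrak k^\perp$, and let $P$ be symmetric, with

$$[Pv,v]=0,\qquad P[\ell,v]=[\ell,Pv],\qquad v\in L,\ \ell\in\mathfrak k.$$

Then, $P$ agrees on $L$ with a symmetric operator $C$ which commutes with $\operatorname{ad}\mathfrak g$.

**Proof.** The space $\mathfrak i=L+[L,L]$ is an ideal. Its complement $\mathfrak i^\perp\subseteq\mathfrak k$ commutes with $L$, hence with $PL$. Since $\mathfrak i^\perp$ has no center, $PL\subseteq\mathfrak i$. Polarization gives $[Pv,v']=[v,Pv']$, so we may define two maps $L\oplus\bigwedge^2L\to\mathfrak i$ by

$$T_0(v+u\wedge u')=v+[u,u'],\qquad T_1(v+u\wedge u')=Pv+[Pu,u'].$$

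The form $\langle[Pv,u],u'\rangle$ on $L$ is alternating, whence

$$\langle Pv,[u,u']\rangle=\langle v,[Pu,u']\rangle.$$

The form $\langle[Pv,v'],[u,u']\rangle$ is skew in each pair, and its cyclic sum over $v',u,u'$ vanishes by the Jacobi identity. Like any curvature tensor, it is therefore symmetric under exchange of the pairs. These two facts and the symmetry of $P$ give

$$\langle T_1a,T_0b\rangle=\langle T_0a,T_1b\rangle.$$

Since $T_0$ is onto, $T_1=CT_0$ for a symmetric operator $C$ on $\mathfrak i$. Extend $C$ by zero on $\mathfrak i^\perp$.

Both $T_0$ and $T_1$ are $\mathfrak k$-equivariant, so $C$ commutes with $\operatorname{ad}\mathfrak k$. For $v\in L$, the symmetric operator $[C,\operatorname{ad}v]$ annihilates $L$. For $\ell,\ell'\in\mathfrak k$,

$$\langle[C,\operatorname{ad}v]\ell,\ell'\rangle=\langle[Cv,\ell],\ell'\rangle+\langle\ell,[Cv,\ell']\rangle=0.$$

Hence, $[C,\operatorname{ad}v]=0$. ∎

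**Lemma 4.2.** Let $P$ be any symmetric operator, possibly indefinite, and let

$$\mathfrak s=\{a\in\mathfrak g:[\operatorname{ad}a,P]=0\}.$$

Suppose that every solution $M(t)$ of (10) is a trigonometric polynomial. Then, $A\in\mathfrak s$, and $P$ is a chain operator whose terms $P_j$ can be chosen to commute with $\operatorname{ad}\mathfrak s$.

**Proof.** We use induction on $\dim\mathfrak g$, the case $\mathfrak g=0$ being trivial.

*Step 1. Splitting the equation.* On $\mathbb R\oplus\mathfrak g$, consider the homogeneous field

$$\hat f(s,M)=(0,[sA+PM,M]).$$

Its solutions are bounded, and those with $s\ne0$ are rescaled solutions of (10). By Lemma 2.1, $\hat f$ is trigonometric. So is its restriction $f(M)=[PM,M]$, which is the Euler field of $P$. Theorem 3.1 gives a proper subalgebra $\mathfrak k=L^\perp$.

For $v\in L$, $\ell\in\mathfrak k$, and all $M$, Lemma 2.2 yields $[Pv,v]=0$ and

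$$0=\langle J(M)v,\ell\rangle=\langle M,[\ell,Pv]-P[\ell,v]\rangle.$$

By Lemma 4.1, $P=C+P'$, where $C$ commutes with $\operatorname{ad}\mathfrak g$ and $P'$ is symmetric with range in $\mathfrak k$. Note that $[CM,M]=C[M,M]=0$.

Let $\hat L$ be the subspace associated with $\hat f$. Lemma 2.2(i) shows that $\hat L\cap\mathfrak g=L$. Lemma 2.2(ii), applied at the point $(1,0)$, then gives $[A,L]\subseteq L$. Thus, $A$ normalizes $\mathfrak k$.

Write $\mathfrak k=\mathfrak z\oplus\mathfrak k_1$, with $\mathfrak z$ the center and $\mathfrak k_1$ semisimple. Let $a_1$ denote the $\mathfrak k_1$-component of $a\in\mathfrak g$. If $a$ normalizes $\mathfrak k$, the bracket of its $L$-component with $\mathfrak k$ lies in $\mathfrak k\cap L=0$. Hence, $a-a_1$ centralizes $\mathfrak k$. For every symmetric operator $T$ with range in $\mathfrak k$, it follows that

$$[\operatorname{ad}a,T]=[\operatorname{ad}a_1,T]. \tag{12}$$

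With $M=w+v$, Eq. (10) now splits as

$$\dot w=[A_1+P'w,w],\qquad \dot v=[A+P'w,v]. \tag{13}$$

*Step 2. The center of $\mathfrak k$.* Decompose $L\otimes\mathbb C$ into weight spaces $L_\mu$, on which $\zeta\in\mathfrak z$ acts by $i\mu(\zeta)$. The weights span $\mathfrak z^*$, because $\mathfrak g$ has no center. Each $L_\mu$ is invariant under $A$ and $\mathfrak k$, and $\mathfrak k_1$ acts on it with trace zero.

Fix a solution $w(t)$. On $L_\mu$, the fundamental matrix of the second equation in (13) is trigonometric. Its determinant is

$$\exp\Big\{t\operatorname{tr}(\operatorname{ad}A|_{L_\mu})+i\dim L_\mu\int_0^t\mu\big((P'w)_{\mathfrak z}\big)\,dt\Big\},$$

which has modulus one. By Remark 1.1, the integrand is constant. Hence, $(P'w(t))_{\mathfrak z}$ is constant along every solution, that is,

$$\langle P'\zeta,[A_1+P'w,w]\rangle=0,\qquad\zeta\in\mathfrak z,\ w\in\mathfrak k.$$

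The terms linear in $w$ give $[P'\zeta,A]=0$. The quadratic terms say that the symmetric operator $[\operatorname{ad}(P'\zeta),P']$ vanishes on $\mathfrak k$, and it plainly vanishes on $L$. Also, $\mathfrak z\subseteq\mathfrak s$ by (12). Setting $\mathfrak a=\mathfrak z+P'\mathfrak z$, we have shown that

$$\mathfrak a\subseteq\mathfrak s,\qquad[A,\mathfrak a]=0. \tag{14}$$

*Step 3. The induction.* Let $P''$ be the compression of $P'$ to $\mathfrak k_1$, extended by zero. On $\mathfrak k_1$, the first equation in (13) reads

$$\dot w=[A_1+P''w,w].$$

By induction, $\operatorname{ad}A_1$ commutes with $P''$, and $P''=P_1+\cdots+P_{r-1}$ as in the statement. Extend these operators by zero, and put

$$P_0=C,\qquad P_r=P'-P''.$$

The range of $P_r$ lies in $\mathfrak a$.

Let $a\in\mathfrak s$. The automorphisms $\exp(t\operatorname{ad}a)$ preserve $f$, hence $L$, $\mathfrak k$, and $\mathfrak k_1$. They commute with $P$ and $C$, hence with $P''$. By (12), $\operatorname{ad}a_1$ commutes with $P''$, and so, by induction, with $P_1,\dots,P_{r-1}$. By (12) again, the same is true of $\operatorname{ad}a$. Therefore, $\operatorname{ad}a$ commutes with every $P_j$, including $P_r$.

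Condition (11) holds for $j=0$ by the choice of $C$, for $1\le j\le l<r$ by induction, and for $l=r$ because $\mathfrak a\subseteq\mathfrak s$. Finally, $\operatorname{ad}A$ commutes with $C$, with $P''$ by (12), and with $P_r$ by (14). Thus, $A\in\mathfrak s$. ∎

**Theorem 4.1.** Let $G$ be compact and semisimple, and suppose that $A$ and $h_0$ generate $\mathfrak g$. Then, the following statements are equivalent:

(i) the control $U(t)$ in (10) is an exponential polynomial for a set of initial values $M(0)$ of positive measure;

(ii) every solution of (10) is a trigonometric polynomial;

(iii) every normal extremal trajectory is a finite product of one-parameter subgroups;

(iv) $P$ is a chain operator and commutes with $\operatorname{ad}A$.

In this case, the normal extremal with $M(0)=M$ is

$$X(t)=\exp(tA)\exp(tP_rM)\cdots\exp(tP_1M)\exp(tP_0M). \tag{15}$$

**Proof.** Assume (i), and let $\phi_t$ be the flow of (10). Let $\mathfrak e$ be the space of $a\in\mathfrak g$ such that

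$$F_a(t,M)=\langle a,\phi_tM\rangle$$

is an exponential polynomial for every $M$. It contains $h_0$ by Lemma 2.1. It contains $A$, because $\langle A,M\rangle+\frac12(U,U)$ is conserved.

Let $a\in\mathfrak e$ be nonzero, and let $\chi$ be the annihilator of $F_a$ given by Lemma 2.1. Differentiation with respect to $M$ shows that $\chi^2$ annihilates $\nabla_MF_a$, which is thus an exponential polynomial. Since $\phi_t$ preserves the Lie–Poisson bracket,

$$F_{[a,b]}=\langle M,[\nabla_MF_a,\nabla_MF_b]\rangle.$$

Hence, $\mathfrak e$ is a subalgebra, and so $\mathfrak e=\mathfrak g$. Boundedness gives (ii). By Lemma 4.2, (ii) implies (iv).

Assume (iv). Let $\pi_j$ be the orthogonal projection onto $\mathfrak g_j$, and let $E_j=\operatorname{Ad}\exp(tP_jM)$. Both $P_j$ and $\pi_j$ commute with $E_l$ for $l\ge j$. Also,

$$[P_jM,\pi_jM]=P_j[\pi_jM,\pi_jM]=0.$$

Induction on $j$ gives $\pi_jE_j\cdots E_0M=\pi_jM$. For $M_0(t)=E_r\cdots E_0M$, we therefore have

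$$P_jM_0(t)=E_r\cdots E_{j+1}P_jM.$$

Summing over $j$, we find that

$$PM_0(t)=\dot YY^{-1},\qquad Y(t)=\exp(tP_rM)\cdots\exp(tP_0M).$$

Since $M_0=YMY^{-1}$, the pair $(Y,M_0)$ solves (1) and (10) with zero drift. As $P$ commutes with $\operatorname{ad}A$, the pair $(e^{tA}Y,\,e^{tA}M_0e^{-tA})$ solves them with drift $A$. This proves (15) and (iii).

Finally, (iii) implies (i), since $U=\dot XX^{-1}-A$. ∎

**Example 4.1.** The nonzero proper subalgebras of $\mathfrak{so}(3)$ are lines. Condition (iv) therefore says that either $P$ is scalar, or $P$ has a double eigenvalue and $A$ lies on the remaining axis. Without drift, this is the classical distinction between symmetric and asymmetric rigid bodies.

**Example 4.2.** If each $P_j$ is a multiple of $\pi_j$ and $A=0$, then (15) is the formula of Refs. 6 and 7. In general, the $P_j$ need not commute with one another. On $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$, for instance, $P_0$ may be given different scalar values on the two ideals, with $P_1$ the projection onto the diagonal.

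**Example 4.3.** Exponential polynomials cannot be replaced by elementary functions in Theorem 4.1. On $\mathfrak{so}(3)^3$, write $M=(x,y,z)$ with $x,y,z\in\mathbb R^3$. Take $A=0$ and, for small $\epsilon\neq0$,

$$\langle PM,M\rangle=|M|^2+2\epsilon(x_3y_3+y_1z_1).$$

Then, $x_3$ and $z_1$ are constant, and $y$ rotates uniformly. The function $x_1+ix_2$ is a constant multiple of $\exp(i\epsilon\int y_3\,dt)$, and a similar formula holds for $z_2+iz_3$. All solutions of (10) are elementary, but most are not exponential polynomials.

## 5. Regular Problems on Arbitrary Groups

We now drop all assumptions on $\mathfrak g$, and take $A=0$ and $h_0=\mathfrak g$. The extremals are the geodesics of a right-invariant metric. Their controls satisfy (Ref. 15)

$$(\dot U,y)=-(U,[U,y]),\qquad y\in\mathfrak g. \tag{16}$$

This is (6) with $P=I$, and $(U,U)$ is conserved. Orthogonality in this section refers to $(\cdot,\cdot)$.

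We shall use Kostant's theorem in the following algebraic form (Ref. 14; see also Ref. 3). Suppose that $\mathfrak g=\mathfrak k\oplus L$, that the subalgebra $\mathfrak k$ preserves $L$ and acts faithfully on it, and that $([y,v]_L,v)=0$ for all $y\in\mathfrak g$ and $v\in L$. Then, the ideal $\mathfrak i=L+[L,L]$ carries a nondegenerate invariant symmetric form which agrees with $(\cdot,\cdot)$ on $L$ and makes $L$ orthogonal to $\mathfrak k\cap\mathfrak i$.

**Theorem 5.1.** For any real Lie algebra $\mathfrak g$ with an inner product, the following statements are equivalent:

(i) the solution of (16) is an exponential polynomial for a set of initial values of positive measure;

(ii) every solution of (16) is a trigonometric polynomial;

(iii) there are subalgebras $\mathfrak g=\mathfrak g_0\supset\cdots\supset\mathfrak g_r=0$ such that, for each $j<r$, the orthogonal complement $L_j$ of $\mathfrak g_{j+1}$ in $\mathfrak g_j$ has these two properties:

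(a) $[\mathfrak g_{j+1},L_j]\subseteq L_j$, and $([y,v],v)=0$ for all $y\in\mathfrak g_j$ and $v\in L_j$;

(b) for each $\mathfrak g_{j+1}$-invariant subspace $E\subseteq L_j\otimes\mathbb C$, the vector $e\in\mathfrak g_{j+1}$ defined by $\operatorname{tr}(\operatorname{ad}w|_E)=i(e,w)$ satisfies $([e,w],w)=0$ for all $w\in\mathfrak g_{j+1}$.

Property (a) says that $\mathfrak g_j=\mathfrak g_{j+1}\oplus L_j$ is a naturally reductive decomposition.

**Proof.** Lemma 2.1 and boundedness show that (i) and (ii) are equivalent. All curves in groups below start at the identity and are taken in simply connected groups.

Consider first an orthogonal decomposition $\mathfrak g=\mathfrak k\oplus L$, with $\mathfrak k$ a subalgebra, which has property (a). For $w\in\mathfrak k$, define a skew operator $\Theta(w)$ on $L$ by

$$(\Theta(w)v,v')=(w,[v,v']).$$

With $U=w+v$, Eq. (16) says that $w$ solves the corresponding equation on $\mathfrak k$ and that

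$$\dot v=[w,v]-\Theta(w)v.$$

Let $\dot Y=wY$. The operator $\operatorname{Ad}Y$ is orthogonal on $L$, and $(w(t),\operatorname{Ad}Y(t)\ell)$ is constant for each $\ell\in\mathfrak k$. Hence, $\Theta(w(t))$ is the conjugate of $\Theta=\Theta(w(0))$ by $\operatorname{Ad}Y(t)$. It follows that

$$v(t)=\operatorname{Ad}Y(t)\,e^{-t\Theta}v(0),\qquad X=YZ,\qquad\dot Z=\big(e^{-t\Theta}v(0)\big)Z. \tag{17}$$

For this decomposition, (b) says precisely that each trace $\operatorname{tr}(\operatorname{ad}w(t)|_E)$ is constant along every solution.

Assume (ii), and take $\mathfrak k=L^\perp$ from Theorem 3.1. The relation $f(v)=0$ gives $([y,v],v)=0$. For $w,\ell\in\mathfrak k$, Lemma 2.2 gives

$$0=-(J(w)v,\ell)=(v,[w,\ell])+(w,[v,\ell])=(w,[v,\ell]).$$

Thus, (a) holds. By (17), $\operatorname{Ad}Y|_L$ is trigonometric. Applying Remark 1.1 to its determinant on $E$ gives (b). The equation on $\mathfrak k$ again satisfies (ii), so (iii) follows by induction.

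Conversely, assume (iii). We prove (ii) by induction on $r$, together with the following statement:

(∗) for every homomorphism $\sigma$ of $\mathfrak g$ onto a compact simple algebra $\mathfrak c$, the image $\sigma(X(t))$ of each extremal is a finite product of one-parameter subgroups.

Put $\mathfrak k=\mathfrak g_1$ and $L=L_0$. Let $\mathfrak n$ be the kernel of the action of $\mathfrak k$ on $L$; it is an ideal of $\mathfrak g$. The algebra $\mathfrak k/\mathfrak n\subseteq\mathfrak{so}(L)$ is the sum of its center and compact simple ideals. Applying (b) to the weight spaces of this center, we see that the central component of $w(t)$ modulo $\mathfrak n$ is constant. Statement (∗) for $\mathfrak k$ applies to the simple ideals. Hence, the image of $Y(t)$ in the group of $\mathfrak k/\mathfrak n$ is a finite product of one-parameter subgroups. By (17), $v(t)$ is trigonometric. Since $w(t)$ is trigonometric by induction, (ii) follows.

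It remains to prove (∗) for $\mathfrak g$. If $\sigma(L)=0$, then $\sigma(X)=\sigma(Y)$, and the induction hypothesis applies. Otherwise, $\sigma$ maps the ideal $\mathfrak i=L+[L,L]$ onto $\mathfrak c$. Since $\mathfrak n$ commutes with $\mathfrak i$, we have $\sigma(\mathfrak n)=0$. Thus, $\sigma(Y)$ has the required form, by the preceding paragraph.

To treat $\sigma(Z)$, let $\beta$ be Kostant's form on the image $\bar{\mathfrak i}$ of $\mathfrak i$ in $\mathfrak g/\mathfrak n$. The cocycle $(w(0),[a,b])$ on $\mathfrak i$ descends to $\bar{\mathfrak i}$. It therefore equals $\beta(\delta a,b)$ for a derivation $\delta$ of $\bar{\mathfrak i}$. It vanishes for $a\in L$ and $b\in\mathfrak k\cap\mathfrak i$, so $\delta$ preserves $L$ and agrees there with $\Theta$.

A derivation preserves the radical and acts as an inner derivation on the semisimple quotient. Hence, $\sigma\delta=(\operatorname{ad}c)\,\sigma$ for some $c\in\mathfrak c$. By (17),

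$$\sigma(Z(t))=\exp(-tc)\exp\big(t(c+\sigma v(0))\big).$$

This proves (∗) and completes the induction. ∎

**Example 5.1.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact semisimple algebra, with $\mathfrak k$ semisimple. Make the two summands orthogonal, and use the Killing form on $\mathfrak p$. Then, (a) holds for the first layer, and all traces in (b) vanish. The extremal controls are therefore trigonometric exactly when the metric chosen on $\mathfrak k$ is the inverse of a chain operator.

## 6. Conclusions

For systems which generate a compact semisimple Lie algebra, chains of subalgebras and symmetric drifts account for every problem whose normal extremal controls are exponential polynomials. In every other such problem, controls of this kind occur only for a null set of initial costates. For fully actuated problems without drift, the same dichotomy holds on every Lie group, with the chain described by Theorem 5.1.

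In both cases, the chain is forced by time reversal, which produces a nonzero state at which all frequencies vanish. We have not treated noncompact problems with drift or with $h_0\ne\mathfrak g$. We also leave open the classification of the larger class of problems solvable in elementary functions, to which Example 4.3 belongs.
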